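\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hq}{\mathsf{H}}

\title{Multiscale Zeng reformulations: the MPCC approach to pessimistic bilevel programming without semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed Zeng reformulations turn a convex--concave pessimistic bilevel problem into mathematical programs with complementarity constraints (MPCCs). Their minimizers approach solutions when the pessimistic value function is lower semicontinuous. Otherwise they may approach the worst decision of the leader. We prove that, for semialgebraic or analytic data and $p$ leader variables, semicontinuity can be dropped if $p+1$ relaxations at separated scales are minimized together. The resulting scheme detects whether a solution exists and, if so, approaches the solution set. The number $p+1$ is optimal, even among all reformulations that sample the follower's problem to first order. The construction needs no constraint qualification, and it extends to robust coupling constraints and to monotone games. For semialgebraic data it gives, in polynomial time, a single MPCC with the same infimum, and it shows that the decision problem is complete for the existential theory of the reals.
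\end{abstract}

\section{Introduction}

In a pessimistic bilevel problem, the leader evaluates each decision at the worst optimal response of the follower. The resulting value function $\varphi$ need not be lower semicontinuous, even for polynomial data and a linear follower. The problem may therefore have no solution. When it has one, minimizing sequences may still converge to points far from every solution.

Zeng \cite{Zeng} rewrote the pessimistic problem as an optimistic one. For linear problems this makes the two formulations equivalent, also in the presence of coupling constraints \cite{Henke}. Parra and Salas \cite{PS} asked whether it also brings nonlinear problems within reach of the MPCC approach, in which a convex lower level is replaced by its Karush--Kuhn--Tucker (KKT) conditions. They found that the exact reformulation can lose constraint qualification, while its $\varepsilon$-relaxation keeps it. They proved convergence of the relaxation when $\varphi$ is lower semicontinuous. For robust coupling constraints they proved convergence of a penalization under a similar hypothesis, and they left open the simultaneous limit in the penalty and relaxation parameters.

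Other approaches rely on hypotheses of the same kind. The $\varepsilon$-regularizations of \cite{LoridanMorgan,LignolaMorgan,Lampariello} recover the infimum of $\varphi$, but limits of their minimizers are only generalized solutions. The relaxation methods of \cite{Benchouk} reach a global minimizer under lower semicontinuity at the limit point, and the treatment of coupling constraints in \cite{Wiesemann} uses a Slater-type condition. Stein and Zemkoho \cite{SZ} give a single-level model based on Wolfe duality. They also survey the exact MPCC models, which require a constraint qualification for the follower's solution set.

In this paper, we show that the MPCC approach needs neither semicontinuity nor a constraint qualification, provided that it uses several relaxations at once. Suppose that the leader has $p$ variables and that the data are tame, for instance piecewise polynomial or analytic. Our main result (Theorem~\ref{thm:main}) says that \emph{the pessimistic problem has a solution if and only if $p+1$ of its relaxations, at separated scales, have a common approximate minimizer, and every such minimizer is close to a true solution.} With $p$ relaxations both statements fail, whatever the parameters (Theorem~\ref{thm:lower}). The same method gives the simultaneous limit left open in \cite{PS}, even when the feasible set is not closed (Theorem~\ref{thm:robust}). For semialgebraic data the scales are explicit. This yields a polynomial-time reduction to one MPCC and determines the complexity of the problem (Theorem~\ref{thm:single} and Corollary~\ref{cor:complete}). Finally, we extend these results to followers who play a monotone game.

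Two ideas come from real geometry. The alternating pattern of small parameters is the one used by Gabrielov and Vorobjov \cite{GV} to approximate the homotopy type of a definable set by compact sets. The simulation of infinitesimals by repeated squaring is standard in real complexity theory \cite{Koiran,BC}. In return, our argument eliminates the infinitesimal quantifier of B\"urgisser and Cucker between two existential blocks (Theorem~\ref{thm:H}).

\subsection{Preliminaries}

We put $[n]=\{1,\ldots,n\}$, $\R_+=[0,+\infty)$ and $a_+=\max\{a,0\}$. Graphs and closures are denoted by $\gph$ and $\cl$. For a minimization problem $(\mathcal P)$, we write $\inf(\mathcal P)$ for its infimum. A \emph{$\kappa$-minimizer} is a feasible point of value at most $\inf(\mathcal P)+\kappa$.

\paragraph{Definable sets:} We fix a polynomially bounded o-minimal structure on the real field and call its sets and functions \emph{definable}; see \cite{vdD,vdDM}. The reader may think of semialgebraic sets, or of globally subanalytic sets, which include the graphs of analytic functions restricted to compact boxes. Any set described by a first-order formula in definable data is definable, and the definable subsets of $\R$ are the finite unions of points and intervals. We set $\dim\emptyset=-1$ and use three facts.
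\begin{enumerate}
\item[(F1)] If $A$ is nonempty and definable, then $\dim(\cl A\setminus A)<\dim A$. The graph of a definable function has the dimension of its domain \cite[Chapter~4, \S1]{vdD}.
\item[(F2)] If $h:B\times(0,1)\to\R$ is definable, there is a finite set $R\subset\R$ such that, for each $b\in B$, either $h(b,t)=0$ for all small $t$, or $h(b,t)/t^{\gamma}$ has a finite nonzero limit as $t\downarrow0$ for some $\gamma\in R$ \cite[Section~4]{vdDM}.
\item[(F3)] For each $\omega$ there is a constant $c$ with the following property. Every prenex formula in the language of ordered rings, of length $L\geq2$ and with at most $\omega$ quantifier blocks, is equivalent over $\R$ to a Boolean combination of sign conditions on integer polynomials whose degrees and coefficient bit sizes are at most $2^{L^c}$ \cite[Theorem~14.16]{BPR}.
\end{enumerate}

\paragraph{Separated parameters:} As in \cite{BC}, the quantifier $\Hq t$ means ``for all sufficiently small $t>0$''. A property of $t=(t_1,\ldots,t_r)\in(0,1)^r$ holds \emph{eventually} if it holds under the prefix $\Hq t_1\,\Hq t_2\cdots\Hq t_r$. Thus the threshold for $t_j$ may depend on $t_1,\ldots,t_{j-1}$. If two properties hold eventually, so does their conjunction. For an integer $\Lambda\geq2$, we say that $t$ is \emph{$\Lambda$-separated} if
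\[
0<t_j\leq t_{j-1}^{\Lambda}\quad\text{for all }j\in[r],\qquad\text{where }t_0:=1/2 .
\]
This condition becomes stronger as $\Lambda$ grows.

\section{Pessimistic formulation and assumptions}\label{sec:setting}

Let $X\subset\R^p$, let $Y=\{y\in\R^q\mid a\leq y\leq b\}$ be a box, and let $J$ be a finite set. The follower's feasible set and solution set at $x\in X$ are
\[
K(x)=\{y\in Y\mid g_j(x,y)\leq0,\ \forall j\in J\},\qquad S(x)=\argmin_{y\in K(x)}f(x,y).
\]
An equality constraint is written as two inequalities. We study the problem
\begin{equation}\label{eq:PBP}\tag{PBP}
\min_{x\in X}\ \varphi(x),\qquad\text{where }\varphi(x):=\max_{y\in S(x)}F(x,y).
\end{equation}

\begin{assumption}\label{as:standard}
The set $X$ is nonempty and compact, the functions $F,f,g_j:X\times\R^q\to\R$ are continuous on $X\times Y$, and $K(x)\neq\emptyset$ for all $x\in X$.
\end{assumption}

Under this assumption $S(x)$ is nonempty and compact, and $\varphi$ is bounded. The next assumption allows us to pass from optimistic bilevel problems to MPCCs. It contains no constraint qualification.

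\begin{assumption}\label{as:convex}
For all $x\in X$, the functions $-F(x,\cdot)$, $f(x,\cdot)$ and $g_j(x,\cdot)$ are convex and differentiable.
\end{assumption}

In place of the lower semicontinuity of $\varphi$ required in \cite{PS}, we use a condition that can be read from the data.

\begin{assumption}\label{as:tame}
The set $X$ and the restrictions of $F,f,g_j$ to $X\times Y$ are definable.
\end{assumption}

\section{Multiscale Zeng reformulation}\label{sec:zeng}

For $(x,\hat y)\in\gph K$ and $\varepsilon>0$, let
\[
\widehat K(x,\hat y,\varepsilon)=\{y\in Y\mid g_j(x,y)\leq\varepsilon\ \ \forall j\in J,\quad f(x,y)\leq f(x,\hat y)+\varepsilon\}.
\]
This is the set used in \cite{PS}, except that the constraints $g_j$ are also relaxed, in the spirit of \cite{LignolaMorgan}. Given $s\geq1$ and positive vectors $\delta,\varepsilon\in\R^s$, the \emph{Zeng reformulation with $s$ scales} is
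\begin{equation}\label{eq:Z}\tag{$\mathcal Z_{\delta,\varepsilon}$}
\begin{array}{cl}
\displaystyle\min_{x,\hat y,(y^i)}&\displaystyle\sum_{i=1}^s\frac{F(x,y^i)}{\delta_i}\\[3mm]
\text{s.t.}&\begin{cases}
x\in X,\ \hat y\in K(x),\\
y^i\in\argmax\{F(x,y)\mid y\in\widehat K(x,\hat y,\varepsilon_i)\},\quad\forall i\in[s].
\end{cases}
\end{array}
\end{equation}
The inner problems are independent, so they form a single lower level and \eqref{eq:Z} is an optimistic bilevel problem. For scalar $\varepsilon$, the usual relaxation is $(\mathcal Z_{1,\varepsilon})$.

\begin{proposition}\label{prop:MPCC}
Under Assumptions~\ref{as:standard} and~\ref{as:convex}, a point $y$ maximizes $F(x,\cdot)$ over $\widehat K(x,\hat y,\varepsilon)$, where $\varepsilon>0$, if and only if there are multipliers $\mu,\eta,\alpha,\beta$ such that
\begin{equation}\label{eq:KKT}
\begin{gathered}
\nabla_yF(x,y)=\sum_{j\in J}\mu_j\nabla_yg_j(x,y)+\eta\nabla_yf(x,y)-\alpha+\beta,\\
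0\leq\mu_j\perp\varepsilon-g_j(x,y)\geq0\ \ \forall j\in J,\qquad 0\leq\eta\perp f(x,\hat y)+\varepsilon-f(x,y)\geq0,\\
0\leq\alpha\perp y-a\geq0,\qquad 0\leq\beta\perp b-y\geq0 .
\end{gathered}
\end{equation}
Hence \eqref{eq:Z} is equivalent to an MPCC. Moreover, it has a global minimizer.
\end{proposition}
\begin{proof}
The point $\hat y$ satisfies the affine constraints defining $Y$, and it satisfies all the other constraints strictly. The first claim is then the Kuhn--Tucker theorem \cite[Theorems~28.2 and~28.3]{Rockafellar}.

Let $y\in\widehat K(x,\hat y,\varepsilon)$ and $\lambda\in(0,1)$. The point $(1-\lambda)y+\lambda\hat y\in Y$ also satisfies the other constraints strictly. It therefore lies in $\widehat K(x',\hat y',\varepsilon)$ for all $(x',\hat y')\in\gph K$ near $(x,\hat y)$. Letting $\lambda\downarrow0$, we see that the inner optimal value is lower semicontinuous on the compact set $\gph K$. A positive combination of such functions attains its minimum.
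\end{proof}

To eliminate the follower's variables, define
\begin{gather*}
S_\varepsilon(x)=\{y\in Y\mid g_j(x,y)\leq\varepsilon\ \ \forall j\in J,\quad f(x,y)-f(x,z)\leq\varepsilon\ \ \forall z\in K(x)\},\\
\varphi_\varepsilon(x)=\max_{y\in S_\varepsilon(x)}F(x,y).
\end{gather*}
We have $S_\varepsilon(x)\subset\widehat K(x,\hat y,\varepsilon)$, with equality if $\hat y\in S(x)$. Consequently, every feasible point of \eqref{eq:Z} satisfies
\begin{equation}\label{eq:reduced}
F(x,y^i)\geq\varphi_{\varepsilon_i}(x)\quad\text{for all }i\in[s],
\end{equation}
and every $x\in X$ extends to a feasible point at which all these inequalities are equalities. So \eqref{eq:Z} amounts to minimizing $\sum_i\varphi_{\varepsilon_i}/\delta_i$ over $X$.

Only two properties of $\varphi_\varepsilon$ will matter. We call a family of functions $v_\varepsilon:X\to\R$, $\varepsilon\in(0,1)$, a \emph{regularization} of $v:X\to\R$ if
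\begin{enumerate}
\item[(R1)] $v_\varepsilon(x)\to v(x)$ as $\varepsilon\downarrow0$, for each $x\in X$;
\item[(R2)] $v(x)\leq\liminf_nv_\varepsilon(x_n)$, for each $\varepsilon$ and each sequence $x_n\to x$ in $X$.
\end{enumerate}
Note that (R2) implies $v\leq v_\varepsilon$.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as:standard}, $(\varphi_\varepsilon)$ is a regularization of $\varphi$.
\end{lemma}
\begin{proof}
As $\varepsilon\downarrow0$, the compact sets $S_\varepsilon(x)$ decrease to $S(x)$. This gives (R1).

Let $x_n\to x$, and take $y\in S(x)$ with $F(x,y)=\varphi(x)$. For large $n$ we have $g_j(x_n,y)\leq\varepsilon$ for all $j$. Suppose that, for infinitely many $n$, some $z_n\in K(x_n)$ satisfies $f(x_n,y)-f(x_n,z_n)>\varepsilon$. An accumulation point $z$ of these points lies in $K(x)$ and satisfies $f(x,y)-f(x,z)\geq\varepsilon$, which contradicts $y\in S(x)$. Hence, for large $n$, $y\in S_\varepsilon(x_n)$ and $\varphi_\varepsilon(x_n)\geq F(x_n,y)$. This gives (R2).
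\end{proof}

One scale is not enough, even when the solution is unique and the relaxations are solved exactly.

\begin{example}\label{ex:one}
Let $X=[0,1]$, $K(x)=Y=[0,1]^2$ and
\[
f(x,y)=xy_1+y_2^4,\qquad F(x,y)=x(1-x)+y_1+xy_2 .
\]
Assumptions~\ref{as:standard}--\ref{as:tame} hold. We have $S(0)=[0,1]\times\{0\}$ and $S(x)=\{0\}$ for $x>0$. Thus $\varphi(0)=1$ and $\varphi(x)=x(1-x)$ for $x>0$. The only global minimizer is $x=1$, and the worst decision is $x=0$.

Let $\varepsilon\in(0,1)$. Since $(0,\varepsilon^{1/4})\in S_\varepsilon(x)$, we have $\varphi_\varepsilon(x)\geq x\varepsilon^{1/4}$ for all $x$. Every $y\in S_\varepsilon(\sqrt\varepsilon)$ has $y_1\leq\sqrt\varepsilon$, so $\varphi_\varepsilon(\sqrt\varepsilon)\leq3\sqrt\varepsilon$. All global minimizers of $(\mathcal Z_{1,\varepsilon})$ therefore satisfy $x\leq3\varepsilon^{1/4}$, and they converge to the worst decision.\hfill$\Diamond$
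\end{example}

\section{Separation of scales}\label{sec:scales}

In Example~\ref{ex:one}, the function $\varphi$ is positive near $x=0$ but is not bounded away from zero there. The next lemma is the core of the paper. It shows that each additional scale removes one dimension of such points.

\begin{lemma}\label{lem:dimension}
Let $A\subset\R^p$ be compact and definable, let $v:A\to(0,+\infty)$ be definable, and let $(v_\varepsilon)$ be a regularization of $v$. Let $M>0$ and $s=p+1$. Then, eventually in $(\delta_1,\varepsilon_1,\ldots,\delta_s,\varepsilon_s)$, no point $x\in A$ satisfies
\[
v_{\varepsilon_i}(x)\leq M\delta_i\quad\text{for all }i\in[s].
\]
\end{lemma}
\begin{proof}
Put $A_0=A$ and
\[
A_{k+1}=\{x\mid\text{there are }x_n\in A_k\text{ with }x_n\to x\text{ and }v(x_n)\to0\}.
\]
Equivalently, $x\in A_{k+1}$ if and only if $(x,0)\in\cl\gph(v|_{A_k})$. These sets are compact, definable and decreasing. Since $v>0$,
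\[
A_{k+1}\times\{0\}\subset\cl\gph(v|_{A_k})\setminus\gph(v|_{A_k}).
\]
By (F1), $\dim A_{k+1}<\dim A_k$ whenever $A_k\neq\emptyset$. Hence $A_s=\emptyset$.

We now go through these sets in reverse order. Put $C_0=A$ and
\[
C_i=C_{i-1}\cap\cl\{x\in A\mid v_{\varepsilon_i}(x)\leq M\delta_i\}.
\]
By (R2), $v\leq M\delta_i$ on $C_i$. We claim that $A_{s-i}\cap C_i=\emptyset$ holds eventually in the first $2i$ parameters. This is true for $i=0$.

Let $i\geq1$, and fix the first $2i-2$ parameters so that $A_{s-i+1}\cap C_{i-1}=\emptyset$. Consider the compact set $B=A_{s-i}\cap C_{i-1}$. If $v$ tended to zero along a sequence in $B$, an accumulation point of this sequence would lie in $A_{s-i+1}\cap C_{i-1}$. So there is $\sigma>0$ with $v\geq\sigma$ on $B$. For every $\delta_i<\sigma/M$ and every $\varepsilon_i$, the set $C_i$ then misses $B$. Since $C_i\subset C_{i-1}$, it misses $A_{s-i}$. This proves the claim, and the case $i=s$ gives the lemma.
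\end{proof}

The thresholds in Lemma~\ref{lem:dimension} depend on the earlier parameters in an unspecified way. A standard argument replaces them by powers.

\begin{lemma}\label{lem:powers}
Let $E\subset(0,1)^r$ be definable, and suppose that $t\in E$ holds eventually.
\begin{enumerate}
\item[(i)] There is $\Lambda$ such that $E$ contains every $\Lambda$-separated vector.
\item[(ii)] If $E$ is defined by a formula as in \textup{(F3)}, with $L\geq r$, one can take $\Lambda=2^{L^c}$ for an integer $c$ depending only on $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use induction on $r$, the case $r=1$ being clear. For $t'\in(0,1)^{r-1}$, let
\[
h(t')=\sup\{u\in[0,1]\mid\{t'\}\times(0,u)\subset E\}.
\]
This function is definable, and $h(t')>0$ eventually. Apply (F2) in the variable $t_{r-1}$, and let $N$ be an integer larger than all the exponents. Then $h(t')>t_{r-1}^N$ eventually. By induction, this inequality holds for all $\Lambda'$-separated $t'$, for some $\Lambda'$. Take $\Lambda=\max\{\Lambda',N\}$.

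(ii) By (F3), membership in $E$ depends only on the signs of some nonzero integer polynomials of degree at most $D=2^{L^{c'}}$, whose coefficients have absolute value at most $2^D$. Let $\Lambda\geq(r+3)D$ and let $Q$ be one of these polynomials. Let $t^\alpha$ be its least monomial in the lexicographic order that compares the last exponents first. If $t^\beta$ is another monomial of $Q$, then $\beta_j>\alpha_j$ at the last index $j$ where they differ. For $\Lambda$-separated $t$,
\[
t^{\beta-\alpha}\leq t_j\,t_{j-1}^{-D}\leq t_{j-1}^{\Lambda-D}\leq2^{-(r+2)D}.
\]
Since $Q$ has at most $(D+1)^r\leq2^{rD}$ monomials, $Q(t)$ has the sign of the coefficient of $t^\alpha$. Thus $E$ contains either all $\Lambda$-separated vectors or none. Both $t\in E$ and $\Lambda$-separation hold eventually, so $E$ contains all of them.
\end{proof}

From now on, unless stated otherwise, $s=p+1$ and
\[
t=(\tau,\delta_1,\varepsilon_1,\ldots,\delta_s,\varepsilon_s)\in(0,1)^{2p+3}.
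\]
The first parameter $\tau$ is the target accuracy.

\begin{proposition}\label{prop:penalty}
Let $X\subset\R^p$ be compact, let $\theta:X\to\R$ be lower semicontinuous, and let $(v_\varepsilon)$ be a regularization of $v:X\to\R_+$. Suppose that $X$, $\theta$, $v$ and $(x,\varepsilon)\mapsto v_\varepsilon(x)$ are definable. Put
\[
\Omega=\{x\in X\mid v(x)=0\},\qquad P_t(x)=\sum_{i=1}^{s}\frac{v_{\varepsilon_i}(x)}{\delta_i},
\]
and write $x'\prec_\tau x$ if $\|x'-x\|<\tau$ and $\theta(x')<\theta(x)+\tau$. There is $\Lambda$ such that, for every $\Lambda$-separated $t$:
\begin{enumerate}
\item[(a)] if $x\in X$ and $P_t(x)\leq1/\tau$, there is $x'\in\Omega$ with $x'\prec_\tau x$;
\item[(b)] if $x\in\Omega$, there is $x'\in\Omega$ with $x'\prec_\tau x$ and $P_t(x')\leq\tau$.
\end{enumerate}
If the four definable objects are given by formulas of total length $L\geq p$ with at most $\omega$ blocks each, one can take $\Lambda=2^{L^c}$ with $c$ depending only on $\omega$.
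\end{proposition}
\begin{proof}
Fix $\tau$. For each $x'\in\Omega$, the set $\{x\in X\mid x'\prec_\tau x\}$ is open in $X$ and contains $x'$. The complement $A$ in $X$ of the union of these sets is therefore compact, definable and disjoint from $\Omega$. If $P_t(x)\leq1/\tau$, then $v_{\varepsilon_i}(x)\leq\delta_i/\tau$ for all $i$, because $v_\varepsilon\geq v\geq0$. Lemma~\ref{lem:dimension} with $M=1/\tau$ shows that (a) holds eventually.

For (b), cover $\Omega$ by finitely many nonempty subsets of diameter less than $\tau$. The function $\theta$ is bounded below. In each subset, choose a point at which $\theta$ exceeds its infimum over that subset by less than $\tau$. Every $x\in\Omega$ satisfies $x'\prec_\tau x$ for some chosen point $x'$. Given $\delta_i$, (R1) gives $v_{\varepsilon_i}\leq\tau\delta_i/s$ at all chosen points once $\varepsilon_i$ is small. So (b) holds eventually.

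The set of $t$ satisfying (a) and (b) is definable, and Lemma~\ref{lem:powers}(i) provides $\Lambda$. For the last claim, this set is defined by a formula of length polynomial in $L$. The $s$ copies of the formula for $v_\varepsilon$ that express $P_t$ occur in a conjunction, so their quantifier blocks can be merged. The total number of blocks thus depends only on $\omega$, and Lemma~\ref{lem:powers}(ii) applies.
\end{proof}

\section{Approximation scheme and existence of solutions}\label{sec:scheme}

Consider the gap
\[
\Gamma(t)=\inf(\mathcal Z_{\delta,\varepsilon})-\sum_{i=1}^{p+1}\frac{\inf(\mathcal Z_{1,\varepsilon_i})}{\delta_i}\ \geq0 .
\]
It is the cost of using one leader decision for all $p+1$ relaxations. Under Assumption~\ref{as:convex}, every infimum in this expression is the minimum of an MPCC. We can now state our main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:standard} and~\ref{as:tame}, there is $\Lambda$ such that the following holds for every $\Lambda$-separated $t$.
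\begin{enumerate}
\item[(i)] If \eqref{eq:PBP} has a global minimizer, then $\Gamma(t)\leq\tau$, and every $1$-minimizer $(x,\hat y,(y^i))$ of \eqref{eq:Z} satisfies
\[
\dist\bigl(x,\argmin\nolimits_X\varphi\bigr)<\tau\qquad\text{and}\qquad\varphi(x)\leq\min\nolimits_X\varphi+\tau .
\]
\item[(ii)] If \eqref{eq:PBP} has no global minimizer, then $\Gamma(t)\geq1/(2\tau)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varphi^*=\inf_X\varphi$. By Lemma~\ref{lem:reg}, Proposition~\ref{prop:penalty} applies to $v=\varphi-\varphi^*$, $v_\varepsilon=\varphi_\varepsilon-\varphi^*$ and $\theta=0$. Here $\Omega=\argmin_X\varphi$.

Put $\nu(\varepsilon)=\inf_Xv_\varepsilon\geq0$. By (R1), $\limsup_{\varepsilon\downarrow0}\nu(\varepsilon)\leq\inf_Xv=0$. So the definable condition $\sum_i\nu(\varepsilon_i)/\delta_i\leq\tau$ holds eventually. By Lemma~\ref{lem:powers}, we may enlarge $\Lambda$ so that it holds for all $\Lambda$-separated $t$. By \eqref{eq:reduced} and its equality case,
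\[
\Gamma(t)=\inf_XP_t-\sum_{i=1}^{s}\frac{\nu(\varepsilon_i)}{\delta_i},\qquad\text{and hence}\qquad\inf_XP_t-\tau\leq\Gamma(t)\leq\inf_XP_t .
\]

If $\Omega=\emptyset$, then (a) gives $P_t>1/\tau$ on $X$. As $\tau\leq1/4$, we obtain $\Gamma(t)\geq1/\tau-\tau\geq1/(2\tau)$.

If $\Omega\neq\emptyset$, then (b) gives $\Gamma(t)\leq\inf_XP_t\leq\tau$. For a $1$-minimizer, \eqref{eq:reduced} yields
\[
P_t(x)\leq\inf_XP_t+1\leq2\leq1/\tau .
\]
Then $\dist(x,\Omega)<\tau$ by (a). Finally, $v(x)\leq v_{\varepsilon_1}(x)\leq2\delta_1\leq2\tau^2\leq\tau$.
\end{proof}

The constant $\Lambda$ depends on the instance, but it need not be known. Consider the following scheme, for $n=2,3,\ldots$
\begin{enumerate}
\item Set $\tau=2^{-n}$, and $\delta_i=2^{-n^{2i}}$, $\varepsilon_i=2^{-n^{2i+1}}$ for $i\in[p+1]$.
\item Find a $1$-minimizer of the MPCC form of \eqref{eq:Z}, and let $x_n$ be its leader decision.
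\item Evaluate $\Gamma_n=\Gamma(t)$.
\end{enumerate}
The vector in Step~1 is $n$-separated, so Theorem~\ref{thm:main} applies for all $n\geq\Lambda$.

\begin{corollary}\label{cor:scheme}
Under Assumptions~\ref{as:standard}--\ref{as:tame}, Problem~\eqref{eq:PBP} has a global minimizer if and only if $\Gamma_n\to0$. Otherwise $\Gamma_n\to+\infty$. In the first case, $\dist(x_n,\argmin_X\varphi)<2^{-n}$ for all large $n$. If, in addition, the solution set is closed, every accumulation point of $(x_n)$ is a global minimizer.
\end{corollary}

The number of variables and constraints does not change with $n$. As in \cite{PS}, however, the subproblems require global optimization. Their tolerances also fall below floating-point precision very quickly, and we make no claim of numerical efficiency.

\begin{remark}\label{rem:fewer}
The proof of Lemma~\ref{lem:dimension} uses the value of $s$ only through $A_s=\emptyset$. The set $A_1$ lies in the set $W$ of points where $v$ is not lower semicontinuous. Hence $s=\dim W+2$ scales suffice in Proposition~\ref{prop:penalty} and in its consequences. This gives one scale in the semicontinuous case of \cite{PS}, and two when there are finitely many discontinuities.
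\end{remark}

\begin{remark}\label{rem:growing}
If the solution set is not closed, Corollary~\ref{cor:scheme} only places the accumulation points in its closure. Exact minimizers can then be obtained by letting the number of scales grow. Take $s=n$, $\delta_i=1$ and $\varepsilon_i=2^{-i}$, and let $x_n$ come from a $1$-minimizer of \eqref{eq:Z}. Let $\bar x$ be a global minimizer of \eqref{eq:PBP}, and let $v,v_\varepsilon$ be as in the proof of Theorem~\ref{thm:main}. By (R1) and (F2), $v_\varepsilon(\bar x)=O(\varepsilon^\gamma)$ for some $\gamma>0$, so $C=\sum_{i\geq1}v_{2^{-i}}(\bar x)$ is finite. Then $\sum_{i\leq k}v_{2^{-i}}(x_n)\leq C+1$ whenever $k\leq n$. By (R2), every accumulation point $x^*$ satisfies $k\,v(x^*)\leq C+1$ for all $k$, and so $v(x^*)=0$.
\end{remark}

\section{Optimality of the number of scales}\label{sec:lower}

We now show that $p$ copies of the follower's variable are too few, however they are used. Consider instances with $q=1$, $K(x)=Y=[0,1]$ and $F(x,y)=y$. The first-order information at a point $y$ is
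\[
I(x,y)=\bigl(y,\ f(x,y),\ \partial_yf(x,y)\bigr).
\]
For an arbitrary function $\Phi:\R^{3(p+1)}\to\R\cup\{+\infty\}$, consider the problem
\begin{equation}\label{eq:sample}\tag{$\mathcal S_\Phi$}
\begin{array}{cl}
\displaystyle\min_{x,\hat y,(y^i)}&\Phi\bigl(I(x,\hat y),I(x,y^1),\ldots,I(x,y^p)\bigr)\\
\text{s.t.}&x\in X,\quad\hat y\in S(x),\quad y^1,\ldots,y^p\in Y .
\end{array}
\end{equation}
Constraints, penalties and multipliers that involve only this information can all be absorbed into $\Phi$. In particular, this covers the MPCC form of \eqref{eq:Z} for any $s\leq p$ and any $\delta,\varepsilon$. Indeed, by \eqref{eq:reduced}, requiring $\hat y\in S(x)$ in that problem changes neither its value nor the leader decisions of its $\kappa$-minimizers.

\begin{theorem}\label{thm:lower}
Let $p\geq1$, $x^\circ=(2,\ldots,2)\in\R^p$ and $X=[0,1]^p\cup\{x^\circ\}$. There is a semialgebraic function $f$ such that Assumptions~\ref{as:standard}--\ref{as:tame} hold and:
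\begin{enumerate}
\item[(i)] $x^\circ$ is the only global minimizer of \eqref{eq:PBP}, and there is no global minimizer once $x^\circ$ is removed from $X$;
\item[(ii)] for every $\Phi$, each feasible point of \eqref{eq:sample} with $x=x^\circ$ has the same objective value as a feasible point with $x\in[0,1]^p$.
\end{enumerate}
Thus the optimal values of the problems \eqref{eq:sample} do not determine whether a solution exists. Moreover, if \eqref{eq:sample} has $\kappa$-minimizers, then some of them have a leader decision at distance at least $1$ from the solution.
\end{theorem}
\begin{proof}
Set $f(x^\circ,y)=y^2$. For $x\in[0,1]^p$, set
\[
\ell_x(u)=\max\Bigl\{0,\ \max_{j\in[p]}\bigl(2x_ju-\tfrac12x_j^2\bigr)\Bigr\},\qquad
f(x,y)=\min_{u\in\R}\bigl\{\ell_x(u)+2(y-u)^2\bigr\}.
\]
The function $f$ is semialgebraic and continuous. For $x\in[0,1]^p$, the function $f(x,\cdot)$ is a Moreau envelope of a convex function, so it is convex and differentiable \cite[Theorem~2.26]{RW}.

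(i) Let $x\in[0,1]^p$. We have $f(x,y)\geq0$, with equality if and only if $\ell_x(y)=0$. Hence $S(x)=[0,\varphi(x)]$, where
\[
\varphi(x)=\min\bigl(\{1\}\cup\{x_j/4\mid x_j>0\}\bigr)>0 .
\]
The infimum of $\varphi$ over $[0,1]^p$ is $0$, while $S(x^\circ)=\{0\}$ and $\varphi(x^\circ)=0$.

(ii) Since $2u^2-(2x_ju-\frac12x_j^2)=2(u-x_j/2)^2$, we have $\ell_x(u)\leq2u^2$. We insert this upper bound, and then each affine piece of $\ell_x$, into the definition of $f$. Minimizing in $u$ gives
\[
\max\{0,\ 2x_jy-x_j^2\}\leq f(x,y)\leq y^2\qquad\text{for all }y\in\R,\ j\in[p].
\]
So $f(x,\cdot)$ lies between $y^2$ and its tangent lines at $0,x_1,\ldots,x_p$. It therefore has the same value and derivative as $y^2$ at these points.

Now let $(x^\circ,\hat y,(y^i))$ be feasible for \eqref{eq:sample}, so that $\hat y=0$. Take $x=(y^1,\ldots,y^p)\in[0,1]^p$. Then $0\in S(x)$, and $I(x,\cdot)$ agrees with $I(x^\circ,\cdot)$ at $0,y^1,\ldots,y^p$. The point $(x,0,(y^i))$ is thus feasible and has the same objective value.
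\end{proof}

\section{Extension to robust pessimistic constraints}\label{sec:robust}

We turn to the problem with coupling constraints,
\begin{equation}\label{eq:RPBP}\tag{RPBP}
\begin{array}{cl}
\displaystyle\min_{x\in X}&\theta(x)\\
\text{s.t.}&G_k(x,y)\leq0,\quad\forall y\in S(x),\ \forall k\in[m].
\end{array}
\end{equation}
Here $\theta:X\to\R$ is definable and lower semicontinuous, and Assumptions~\ref{as:standard}--\ref{as:tame} are understood with each $G_k$ in place of $F$. The feasible set may be empty or fail to be closed. We relax and penalize at $p+1$ scales:
\begin{equation}\label{eq:ZR}\tag{$\mathcal Z^{\mathrm R}_{\delta,\varepsilon}$}
\begin{array}{cl}
\displaystyle\min_{x,\hat y,(y^{ik})}&\displaystyle\theta(x)+\sum_{i=1}^{p+1}\frac1{\delta_i}\sum_{k=1}^mG_k(x,y^{ik})_+\\[3mm]
\text{s.t.}&\begin{cases}
x\in X,\ \hat y\in K(x),\\
y^{ik}\in\argmax\{G_k(x,y)\mid y\in\widehat K(x,\hat y,\varepsilon_i)\},\quad\forall i,k.
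\end{cases}
\end{array}
\end{equation}
Under Assumption~\ref{as:convex}, this becomes an MPCC through \eqref{eq:KKT} and slack variables for the positive parts.

\begin{theorem}\label{thm:robust}
Under Assumptions~\ref{as:standard} and~\ref{as:tame}, there is $\Lambda$ such that the following holds for every $\Lambda$-separated $t$.
\begin{enumerate}
\item[(i)] If \eqref{eq:RPBP} is feasible, with infimum $\theta^*$, then
\[
\theta^*-\tau\leq\inf(\mathcal Z^{\mathrm R}_{\delta,\varepsilon})\leq\theta^*+2\tau .
\]
The leader decision of every $\tau$-minimizer of \eqref{eq:ZR} lies within distance $\tau$ of a $4\tau$-minimizer of \eqref{eq:RPBP}.
\item[(ii)] If \eqref{eq:RPBP} is infeasible, then $\inf(\mathcal Z^{\mathrm R}_{\delta,\varepsilon})\geq\min_X\theta+1/\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Define
\begin{equation}\label{eq:violation}
v(x)=\sum_{k=1}^m\Bigl(\max_{y\in S(x)}G_k(x,y)\Bigr)_+,\qquad
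v_\varepsilon(x)=\sum_{k=1}^m\Bigl(\max_{y\in S_\varepsilon(x)}G_k(x,y)\Bigr)_+ .
\end{equation}
Positive parts and sums preserve (R1) and (R2). By Lemma~\ref{lem:reg}, Proposition~\ref{prop:penalty} applies, and $\Omega$ is the feasible set of \eqref{eq:RPBP}. As in \eqref{eq:reduced}, the least objective value of \eqref{eq:ZR} for a given $x$ is $\theta(x)+P_t(x)$. Statement (ii) now follows from (a).

Suppose that $\Omega\neq\emptyset$, and enlarge $\Lambda$ so that $1/\tau\geq\theta^*-\min_X\theta+1$. By (b), $\inf_X(\theta+P_t)\leq\theta(x)+2\tau$ for all $x\in\Omega$. This is the upper bound. For the lower bound, let $x\in X$. If $P_t(x)\leq1/\tau$, then $\theta(x)>\theta^*-\tau$ by (a). Otherwise, $\theta(x)+P_t(x)\geq\min_X\theta+1/\tau\geq\theta^*$.

A $\tau$-minimizer satisfies $\theta(x)+P_t(x)\leq\theta^*+3\tau$, and hence $P_t(x)\leq1/\tau$. By (a), there is $x'\in\Omega$ with $\|x'-x\|<\tau$ and $\theta(x')<\theta(x)+\tau\leq\theta^*+4\tau$.
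\end{proof}

With the parameters of Step~1 in Section~\ref{sec:scheme}, all penalties tend to infinity and all tolerances tend to zero together. The optimal values converge to the infimum of \eqref{eq:RPBP}, which is $+\infty$ in the infeasible case. If the feasible set is nonempty and closed, the leader decisions of $\tau$-minimizers accumulate only at global minimizers. Under the semicontinuity hypothesis of \cite[Section~6]{PS}, one scale suffices by Remark~\ref{rem:fewer}.

\section{Polynomial-time reduction to one MPCC}\label{sec:complexity}

We now consider \emph{semialgebraic instances} of \eqref{eq:RPBP}. Such an instance consists of a rational box $Y$ and of existential formulas, in the language of ordered rings, that define $X$, the graph of $\theta$, and the graphs of $f,g_j,G_k$ and of their $y$-gradients on $X\times Y$. This covers polynomial and piecewise polynomial data with rational coefficients. Let $L$ be the length of the input. Assumptions~\ref{as:standard} and~\ref{as:convex} and the lower semicontinuity of $\theta$ are taken as a promise.

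The functions in \eqref{eq:violation} are defined by formulas of length polynomial in $L$, with an absolutely bounded number of quantifier blocks. Proposition~\ref{prop:penalty} therefore holds with $\Lambda=2^N$ and $N=L^c$, for an absolute integer constant $c$. We may also assume that $2^\Lambda\geq m(p+1)$. We now let the scales be variables:
\begin{equation}\label{eq:M}\tag{$\mathcal M$}
\begin{array}{cl}
\min&\theta(x)+2\tau\\
\text{s.t.}&\begin{cases}
x\in X,\quad\hat y\in K(x),\quad0<\tau\leq2^{-\Lambda},\\
\delta_1=\tau^\Lambda,\quad\varepsilon_i=\delta_i^\Lambda\ \ \forall i\in[p+1],\quad\delta_{i+1}=\varepsilon_i^\Lambda\ \ \forall i\in[p],\\
\text{\eqref{eq:KKT} holds with }(G_k,y^{ik},\varepsilon_i)\text{ in place of }(F,y,\varepsilon),\quad\forall i,k,\\
G_k(x,y^{ik})\leq\delta_i,\quad\forall i,k.
\end{cases}
\end{array}
\end{equation}
The minimization is over $x,\hat y,t,(y^{ik})$ and the multipliers. Each $\Lambda$th power, including $(1/2)^\Lambda$, is written as a chain of $N$ equations of the form $u'=u^2$. The condition $\tau>0$ can be written as $\tau u^2=1$. So \eqref{eq:M} is an MPCC that can be written down in polynomial time.

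\begin{theorem}\label{thm:single}
For every semialgebraic instance, \eqref{eq:M} is feasible if and only if \eqref{eq:RPBP} is feasible, and the two problems have the same infimum. Moreover, a point is a limit of leader decisions along a minimizing sequence of \eqref{eq:M} if and only if it is the limit of a minimizing sequence of \eqref{eq:RPBP}.
\end{theorem}
\begin{proof}
Consider a feasible point of \eqref{eq:M}. Its vector $t$ is $\Lambda$-separated. By Proposition~\ref{prop:MPCC} and \eqref{eq:reduced}, $v_{\varepsilon_i}(x)\leq m\delta_i$ for all $i$. Hence $P_t(x)\leq m(p+1)\leq1/\tau$, and (a) gives $x'\in\Omega$ with
\begin{equation}\label{eq:back}
\|x'-x\|<\tau\qquad\text{and}\qquad\theta(x')+\tau<\theta(x)+2\tau .
\end{equation}
Conversely, let $x\in\Omega$ and $\tau\in(0,2^{-\Lambda}]$, and let $t$ be determined by $\tau$ as in \eqref{eq:M}. By (b), there is $x'\prec_\tau x$ with $v_{\varepsilon_i}(x')\leq\delta_i$ for all $i$. Choose $\hat y\in S(x')$ and solve the inner problems. By Proposition~\ref{prop:MPCC}, this gives a feasible point of \eqref{eq:M} with leader decision $x'$ and value less than $\theta(x)+3\tau$.

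These two constructions prove the claims on feasibility and on the infimum. By \eqref{eq:back}, the objective of \eqref{eq:M} exceeds $\theta^*+\tau$, so $\tau\to0$ along every minimizing sequence. The first construction then turns such a sequence into a minimizing sequence of \eqref{eq:RPBP} with the same limit. The second construction, with $\tau\to0$, gives the converse.
\end{proof}

The proof also shows that the infimum of \eqref{eq:M} is not attained. The equivalence concerns feasibility, values and minimizing sequences.

Recall that $\exists\R$ is the class of decision problems that reduce in polynomial time to the truth of an existential sentence over the reals. It is the complexity class of single-level polynomial optimization. A direct transcription of \eqref{eq:RPBP} has three quantifier blocks, and Zeng's reformulation leaves two.

\begin{corollary}\label{cor:complete}
For semialgebraic instances and rational $\alpha$, it is $\exists\R$-complete to decide whether \eqref{eq:RPBP} has a feasible point with $\theta(x)\leq\alpha$. The same holds for deciding whether $\varphi(x)\leq\alpha$ for some $x\in X$ in \eqref{eq:PBP}.
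\end{corollary}
\begin{proof}
Replace $X$ by the compact set $\{x\in X\mid\theta(x)\leq\alpha\}$. By Theorem~\ref{thm:single}, the first question becomes the feasibility of \eqref{eq:M}, which is an existential sentence. (If the new set is empty, both problems are infeasible.) The second question is the feasibility of \eqref{eq:RPBP} with $m=1$ and $G_1=F-\alpha$.

It is $\exists\R$-hard to decide whether an integer polynomial $Q$ has a zero in $[-1,1]^p$; see \cite[Section~2.3]{SS}. This is the second question for $X=[-1,1]^p$, $F(x,y)=Q(x)^2$ and $\alpha=0$.
\end{proof}

Behind Corollary~\ref{cor:complete} is an exchange of ``there exists $x$'' with ``for all small tolerances''. This exchange is possible in general. B\"urgisser and Cucker \cite[Theorem~9.2]{BC} eliminate $\Hq$ when it is the leading quantifier, and further cases are treated in \cite[Section~3]{SS}. To our knowledge the following case, in which the threshold may depend arbitrarily badly on $x$, is new.

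\begin{theorem}\label{thm:H}
Deciding sentences of the form $\exists x\in\R^p\ \Hq u\ \exists z\in\R^n:\Psi(x,u,z)$, where $\Psi$ is a quantifier-free formula in the language of ordered rings, is in $\exists\R$.
\end{theorem}
\begin{proof}
After adding variables to $z$, we may assume that $\Psi$ is a polynomial equation $Q(x,u,z)=0$ \cite[Lemma~1.6]{SS}. Define
\begin{align*}
v(x)&=\inf\bigl(\{1\}\cup\{u\in(0,1]\mid\exists z:\ Q(x,u,z)=0\}\bigr),\\
v_\varepsilon(x)&=\min\bigl(\{1\}\cup\{u\in[\varepsilon,1]\mid\exists z:\ \|z\|\leq1/\varepsilon,\ Q(x,u,z)=0\}\bigr).
\end{align*}
By compactness, each $v_\varepsilon$ is lower semicontinuous. These functions decrease to $v$ as $\varepsilon\downarrow0$, so they form a regularization of $v$. A semialgebraic subset of $(0,1]$ with infimum $0$ contains an interval $(0,u_0)$. The sentence is therefore true if and only if $v$ has a zero.

Let $E$ be the set of $t\in(0,1)^{2p+3}$ for which some $x$ with $\|x\|\leq1/\tau$ satisfies $v_{\varepsilon_i}(x)\leq\delta_i$ for all $i\in[p+1]$. It is defined by an existential formula of polynomial length. If $v$ has a zero, then $t\in E$ eventually, by (R1). Otherwise $t\notin E$ eventually, by Lemma~\ref{lem:dimension} applied to the ball of radius $1/\tau$. By Lemma~\ref{lem:powers}(ii), the sentence is true if and only if $E$ contains the vector $t_j=2^{-\Lambda^j}$, where $\Lambda=2^N$ and $N$ is a fixed polynomial in the input length. This vector is defined by $(2p+3)N$ squarings.
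\end{proof}

\section{Direct extension to several followers}\label{sec:games}

Aussel, Salas and Schmidt \cite{ASS} show that pessimistic problems with several followers include optimistic trilevel programs, whose linear version is $\Sigma_2^p$-complete. For monotone games, in contrast, our results remain valid. Replace $f$ by a map $T:X\times Y\to\R^q$ that is continuous, definable and monotone in $y$, and let
\[
S(x)=\{y\in K(x)\mid\langle T(x,y),z-y\rangle\geq0\ \ \forall z\in K(x)\}.
\]
Suppose that $T$ collects the partial gradients of the followers' costs, each convex in its own variable. Then $S(x)$ is the set of Nash equilibria if $K(x)$ is a product, and the set of variational equilibria if constraints are shared. Under Assumptions~\ref{as:standard} and~\ref{as:convex} on the remaining data, $S(x)$ is nonempty, and Minty's lemma (see \cite{FP}) gives
\begin{equation}\label{eq:Minty}
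S(x)=\{y\in K(x)\mid\langle T(x,z),y-z\rangle\leq0\ \ \forall z\in K(x)\}.
\end{equation}

For each inner problem, the leader now chooses a separate tuple $\hat y=(z^0,\ldots,z^q)\in K(x)^{q+1}$. The last constraint of $\widehat K(x,\hat y,\varepsilon)$ is replaced by the affine constraints
\[
\langle T(x,z^l),y-z^l\rangle\leq\varepsilon,\qquad l=0,\ldots,q,
\]
and \eqref{eq:KKT} is changed accordingly. The number $q+1$ comes from the classical use of Helly's theorem in semi-infinite programming \cite{Levin}.

\begin{proposition}\label{prop:games}
With these changes, and under Assumptions~\ref{as:standard}--\ref{as:tame} on the remaining data, Proposition~\ref{prop:MPCC}, Theorems~\ref{thm:main},~\ref{thm:robust} and~\ref{thm:single}, and Corollaries~\ref{cor:scheme} and~\ref{cor:complete} remain valid. A semialgebraic instance now specifies the graph of $T$ in place of those of $f$ and $\nabla_yf$.
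\end{proposition}
\begin{proof}
Define $S_\varepsilon(x)$ with $\langle T(x,z),y-z\rangle$ in place of $f(x,y)-f(x,z)$. By \eqref{eq:Minty}, the proof of Lemma~\ref{lem:reg} holds after the same substitution. Also by \eqref{eq:Minty}, any point of $S(x)$ strictly satisfies all the constraints of $\widehat K(x,\hat y,\varepsilon)$ other than $y\in Y$. Using such a point as the Slater point, we obtain Proposition~\ref{prop:MPCC}, together with the lower semicontinuity of the inner value in $(x,\hat y)$.

Inequality \eqref{eq:reduced} holds because $S_\varepsilon(x)\subset\widehat K(x,\hat y,\varepsilon)$. For its equality case, let $\alpha>\varphi_\varepsilon(x)$. The compact convex sets
\[
\{y\in Y\mid F(x,y)\geq\alpha,\ \ g_j(x,y)\leq\varepsilon\ \forall j\in J,\ \ \langle T(x,z),y-z\rangle\leq\varepsilon\},\qquad z\in K(x),
\]
have empty intersection. By Helly's theorem, so do some $q+1$ of them. For the corresponding tuple $\hat y$, the inner value is less than $\alpha$. The infimum of the inner value over $K(x)^{q+1}$ is thus $\varphi_\varepsilon(x)$, and it is attained by lower semicontinuity.

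The same arguments apply to each $G_k$. The remaining proofs use the lower level only through these facts and through the first-order definitions of $S$ and $S_\varepsilon$.
\end{proof}

\end{document}
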